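# Optimal Tracking for a Driftless x-Flat System with Three States Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchinger, Hartl, Ecker and Schöberl recently solved a quadratic tracking problem in closed form on its singular arcs, for driftless x-flat systems with three states and two bounded inputs. This paper shows that, unless P = NP, their solution has no exactly optimal extension that can be evaluated in polynomial time, even with full preview. For the steerable axle, with the weights and input bounds of their example, it is NP-hard to decide whether the optimal control starts by steering left or right. The hard references are straight-line stop-and-go motions within the input bounds. The horizon is part of the input, and the initial error is exponentially small. Without any complexity assumption, for every integer horizon $T$ there is a reference for which the optimal steering direction alternates over $2^T$ collinear initial states. The hardness is of the weak kind, since an additive cost accuracy $\Delta$ can be reached in time polynomial in the instance size and $1/\Delta$.

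## I. Introduction

Consider a driftless system

$$\dot x=g_1(x)u^1+g_2(x)u^2,\qquad \dim(x)=3, \tag{1}$$

with bounded inputs and a flat output $y=\varphi(x)$ in the sense of [2], which is to follow a reference $y_d$. In [1], the tracking error, its derivative and its terminal value are penalized with weights $Q$, $M$ and $\bar Q$. For $Q=\bar QM^{-1}\bar Q$, the costate of Pontryagin's maximum principle (PMP) is found explicitly on singular arcs. This leads to a candidate optimal feedback

$$u=\alpha(x,y_d,\dot y_d,\ddot y_d), \tag{2}$$

defined for $u^1\ne0$, which avoids the two-point boundary-value problem. It is natural to ask whether a more elaborate formula, possibly using the entire reference, could be optimal off the singular arcs as well. Zero speed is a familiar singularity of flatness-based controllers, see [3] for a recent remedy. We show that, for exact optimality, repeated stops are also a computational obstruction.

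Many control problems are NP-hard [4]. The closest results concern vehicles with bounded curvature. Shortest paths are NP-hard among polygonal obstacles [6], [7], and so are shortest tours with a free visiting order [8]. Optimal switching of linear systems is NP-hard when the dimension is part of the input [9]. The fixed-dimensional undecidability result [10] concerns the stability of predictive controllers whose data are part of the input. In the present work there are no obstacles, waypoints or discrete modes. The system, the input bounds and the convex quadratic cost are fixed. We are not aware of an earlier hardness result for this tracking problem.

The main contributions, all for the example system of [1], are

- a proof that the initial steering direction and the optimal cost are NP-hard to compute for straight-line references whose stops and moves have durations bounded below by a constant,
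- an unconditional example in which the optimal feedback switches exponentially often along a line of initial states,
- an approximation scheme for stop-and-go references whose polynomial dependence on the inverse accuracy is, for piecewise polynomial references, necessary under the exponential time hypothesis.

Encoding binary choices in nearly optimal paths goes back to [5]. The discrete problem reached below is a half-product minimization [11], and the tuning of the stops resembles the design of neutral inclusions in composites [12]. The new step is to realize such a problem through the timing of the reference and to exclude all competing controls.

## II. Notation and Preliminaries

The positive constants $c$, $C$ and those in $O(\cdot)$ may change from line to line. They never depend on the horizon or on the integers being encoded. Matrices and operators carry the operator norm.

### A. Function Spaces

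The space $H^1(0,\infty)$ has the norm $\|f\|^2=\int_0^\infty(|f|^2+|\dot f|^2)\,dt$ and the reproducing kernel

$$G(t,t')=\tfrac12\big(\exp(-|t-t'|)+\exp(-t-t')\big).$$

Thus $\sup|f|\le\|f\|$ and $f(0)=\langle\delta,f\rangle$, where $\delta(t)=\exp(-t)$ and $\|\delta\|=1$. On an interval of length $l$,

$$\sup|f|^2\le(1+1/l)\int(|f|^2+|\dot f|^2)\,dt. \tag{3}$$

For a bounded function $w$, define the operator $[w]$ by $\langle f,[w]g\rangle=\int wfg\,dt$. By (3),

$$\|[w]\|\le2\sup_j\int_{j-1}^j|w|\,dt. \tag{4}$$

### B. Tridiagonal Matrices

Let $A$ be symmetric and tridiagonal, with indices $0,\dots,m$. Suppose its entries are bounded by $C$, that $A_{k,k+1}\le-c$, and that its row sums are at least $c$. Then $A\succeq cI$. With $\iota=(1,0,\dots,0)^T$, the inverse has the classical form [13]

$$(A^{-1})_{kl}=\alpha_k\beta_l\quad(k\le l),\qquad \alpha_0=1,\quad\beta=A^{-1}\iota. \tag{5}$$

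Here $\alpha$ solves all rows of $A\alpha=0$ except the last. Moreover, $1/C\le\beta_0\le1/c$ and

$$\alpha_{k-1}/\alpha_k,\ \ \beta_k/\beta_{k-1}\in[c',1-c'], \tag{6}$$

where $c'>0$ depends only on $c$ and $C$. Indeed, the ratios $\rho_k=\beta_k/\beta_{k-1}$ satisfy

$$\rho_k=\frac{|A_{k-1,k}|}{A_{kk}-|A_{k,k+1}|\rho_{k+1}}.$$

By backward induction, the denominator lies between $|A_{k-1,k}|+c$ and $C$. The argument for $\alpha$ runs forward.

### C. Complexity

PARTITION asks whether given positive integers admit signs for which their sum is zero. It is NP-complete [14]. Under the exponential time hypothesis (ETH), instances with $N$ integers of $O(N)$ bits cannot be solved in time $2^{o(N)}$. This follows from the sparsification lemma [15] and the standard reduction from 3-SAT, see [16].

## III. Problem Statement

### A. Optimal Control Problem

The example of [1] is the steerable axle with $M=I$, $Q=100I$, $\bar Q=10I$ and input bounds $10$. Put $p=(x^2,x^1)$, $\theta=x^3$, $n=(\cos\theta,\sin\theta)$ and $\nu=(-\sin\theta,\cos\theta)$. After rescaling time, inputs and cost by a factor of ten, the optimal control problem (OCP) is

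$$\dot p=u^1n(\theta),\qquad\dot\theta=u^2,\qquad|u^1|,|u^2|\le1,$$

$$J=\tfrac12|e(T)|^2+\tfrac12\int_0^T(|e|^2+|\dot e|^2)\,dt\to\min,\qquad e=y_d-p. \tag{7}$$

The minimum $J^*$ is attained, since the dynamics are affine and the cost is convex in the bounded input [17]. Completing the square gives $2J=|e(0)|^2+\int_0^T|\dot e+e|^2dt$. Hence an admissible motion that follows the singular dynamics $\dot e=-e$ of [1] throughout is globally optimal.

A *stop-and-go reference* has an integer horizon $T$ and finitely many disjoint closed intervals with rational endpoints, called *stops*. Their union is $S$. The remaining intervals of $[0,T]$, called *moves*, have length at most one. The reference is $y_d=(r,0)$, where $r(0)=0$, $\dot r=0$ on $S$, and

$$\dot r(t)=\varrho\big((t-t_-)(t_+-t)\big)\quad\text{on a move }(t_-,t_+).$$

Two fixed profiles are considered. The *polynomial profile* $\varrho(x)=x^2$ gives a piecewise polynomial $C^2$ reference. The *smooth profile* $\varrho(x)=\exp(-\ln^2x)$ gives a $C^\infty$ reference, as assumed in [1]. In both cases $0\le\dot r\le1/4$ and $|\ddot r|\le C$. The reference is therefore generated by the input $(\dot r,0)$, which lies strictly within the bounds.

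The initial state is given by

$$\theta(0)=0,\qquad e(0)=\sigma\bar e,\qquad\bar e=(\gamma,1), \tag{8}$$

with rational $0<\sigma\le1$ and $|\gamma|\le1$. The *size* of an instance is $T$ plus the bit length of its rational data.

### B. Clusters of Stops

Let $0<h\le1/2$, $0<\tau\le h/100$ and $Z=\{z\in\mathbb R^2:|z-(2,\sqrt6)|<h\}$. A *cluster* with parameter $z\in Z$ is the interval $[0,h]$ with five stops, having

$$\text{midpoints }\ \tau,\ \tfrac h4,\ \tfrac h2,\ \tfrac{3h}4,\ h-\tau\qquad\text{and half-lengths }\ \tau,\ z_1\tau,\ z_2\tau,\ z_1\tau,\ \tau.$$

The references constructed below have horizon $T=N$. Each *cell* $[j-1,j]$ consists of a translated cluster with parameter $z^{(j)}$, followed by one move.

Let $\Theta$ be the compact set of 1-Lipschitz headings on $[0,\infty)$ that vanish outside $S$ and at the endpoints of all stops. For $s=\pm1$, put $\Theta_s=\{\theta\in\Theta:s\theta(\tau)\ge0\}$. On a stop, let $\Lambda(t)$ be the distance from $t$ to the nearer endpoint.

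A heading is *locked* in cell $j$ with sign $s_j$ if, on the five stops of that cell, it equals

$$s_j\Lambda,\quad-s_j\Lambda,\quad s_j\Lambda,\quad-s_j\Lambda,\quad s_j\Lambda.$$

For $s\in\{\pm1\}^N$, the heading locked in every cell with these signs is denoted by $\theta_s$.

### C. Limit Problem

For $\theta\in\Theta$ and $\lambda\in H^1((0,\infty),\mathbb R^2)$, define

$$q_\theta(\lambda)=\|\lambda\|^2-\int_S(\nu(\theta)\cdot\lambda)^2dt,\qquad F(\theta)=\max_\lambda\big\{2\bar e\cdot\lambda(0)-q_\theta(\lambda)\big\}. \tag{9}$$

The stops of a cluster have total length at most $22\tau$. By (3), $\frac12\|\lambda\|^2\le q_\theta(\lambda)\le\|\lambda\|^2$, and the same holds on each cluster separately. Thus $F$ is continuous and $F\le4$.

The maximizer $\lambda_\theta$ satisfies $\|\lambda_\theta\|\le3$ and

$$\ddot\lambda=\Pi\lambda,\qquad\dot\lambda(0)=-\bar e,\qquad\dot\lambda(T)=-\lambda(T), \tag{10}$$

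where $\Pi=nn^T$ on $S$ and $\Pi=I$ elsewhere.

Consider a cluster locked with sign $s$, and prescribe $\xi=(\lambda_1(0),\lambda_1(h))$ and $\eta=(\lambda_2(0),\lambda_2(h))$. The least contribution of the cluster to $q_\theta$ is

$$\xi^TA_1(z)\xi+\eta^TA_2(z)\eta+2s\,\xi^T\Gamma(z)\eta,\qquad\Gamma=\begin{pmatrix}\Gamma_0&\Gamma_1\\\Gamma_1&\Gamma_0\end{pmatrix}. \tag{11}$$

The dependence on $s$ follows from the symmetry $(\theta,\lambda_1)\mapsto(-\theta,-\lambda_1)$. The form of $\Gamma$ follows from the symmetry $t\mapsto h-t$. For a move of length $l$, the corresponding matrices are

$$A_1=A_2=\frac1{\sinh l}\begin{pmatrix}\cosh l&-1\\-1&\cosh l\end{pmatrix},\qquad\Gamma=0. \tag{12}$$

## IV. Main Results

The first result states that the OCP can be made to minimize any signed sum of integers in absolute value.

**Theorem IV.1.** *There is a constant $t_0>0$ with the following property. Let $a_1,\dots,a_N$ and $\bar a\ge\max(1,|a_1|,\dots,|a_N|)$ be integers, and put $L=N+\log_2\bar a$. For either profile, one can compute in time polynomial in $L$ rational numbers $\varepsilon,\sigma>0$ and a stop-and-go reference with horizon $N$, whose stops and moves all last at least $t_0$, as follows. For any integer $a_0$ with $|a_0|\le\bar a$, take $\gamma=-\varepsilon a_0$ in (8) and put*

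$$P(s)=\Big(a_0+\sum_{j=1}^Na_js_j\Big)^2,\qquad s\in\{\pm1\}^N.$$

1. *For a rational number $\kappa$, computable from these data in polynomial time,*
$$\big|2J^*/\sigma^2-\kappa-\varepsilon^2\min P\big|\le\varepsilon^2/10.$$
2. *For every optimal control there is a minimizer $s$ of $P$ such that $u^2=s_1$ almost everywhere on $[0,t_0]$.*

*Here $\log(1/\varepsilon)=O(L)$. Furthermore, $\log(1/\sigma)$ is $O(L)$ for the polynomial profile and $O(L^2)$ for the smooth profile. Both assertions remain true for every smaller $\sigma>0$.*

The mechanism is as follows. During a move, a small error can be corrected with almost no steering. During a stop, the vehicle turns out and back in order to reduce its lateral error, and it may do so to either side. Each choice shifts the longitudinal error and thereby affects all later choices. A cluster ties five such choices into one bit whose effect on the other cells can be cancelled exactly. Small changes in the durations then create the desired interactions.

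Three lemmas make this precise. Their proofs are given in the appendix.

**Lemma IV.2 (Small errors).** *Fix $h$ and $\tau$. Let $d>0$, with $Nd$ below a sufficiently small constant, and let $0<\sigma\le d^2\varrho(d^2)^2$. Then*

$$2J^*/\sigma^2\le\min_\Theta F+CNd.$$

*Conversely, for every optimal motion $(e,\theta)$ there is $\hat\theta\in\Theta$ with $|\theta-\hat\theta|\le4d$ on $[0,T]$ and*

$$F(\hat\theta)+R\le2J^*/\sigma^2+Cd,$$

*where $R=\int_0^T|e/\sigma+\dot\lambda_{\hat\theta}|^2dt+|e(T)/\sigma-\lambda_{\hat\theta}(T)|^2$.*

**Lemma IV.3 (Neutral cluster).** *Fix a rational $h$. For every sufficiently small rational $\tau$, the matrices in (11) are analytic in $z$, and there is $z^*\in Z$ with $\Gamma(z^*)=0$. The matrices $A_1(z^*)$ and $A_2(z^*)$ have negative off-diagonal entries and positive row sums.*

*Every sufficiently small matrix $\hat\Gamma$ of the form in (11) equals $\Gamma(z)$ for some $z=z^*+O(\|\hat\Gamma\|)$. This solution and the matrices in (11) can be computed to $m$ digits in time polynomial in $m$.*

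**Lemma IV.4 (Locking).** *Let $h$ be below a sufficiently small absolute constant. Let $K$ be symmetric with $0\preceq K\preceq I$, and suppose $|K_{12}|,|\gamma|\le\tau^3$. Define $F_K$ by subtracting $\lambda(0)^TK\lambda(0)$ inside the maximum in (9). The following hold with absolute constants.*

1. *The maximizer satisfies $\lambda_1=O(\tau^2)$ and $\lambda_2=\delta/(1+K_{22})+O(\tau)$ uniformly.*
2. *Suppose $s\theta\ge0$ at the midpoint of a stop in the first cell, where $s=\pm1$. If $\tilde\theta$ is obtained by replacing $\theta$ with $s\Lambda$ on that stop, then*
$$F_K(\theta)-F_K(\tilde\theta)\ge c\tau\int|\theta-\tilde\theta|\,dt.$$
3. *Every minimizer of $F_K$ on $\Theta_s$ is locked in the first cell with sign $s$.*

*Proof of Theorem IV.1.* Fix a small rational $h$ and then a small rational $\tau$ for which the lemmas hold, and set $t_0=\tau/2$. Unless stated otherwise, constants may now depend on $h$ and $\tau$. We choose the stops, evaluate $F$ on locked headings, exclude all other headings, and finally return to the OCP.

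*Step 1: Choice of the stops.* Number the endpoints of the clusters by $0,\dots,2N-1$. Let $\xi,\eta\in\mathbb R^{2N}$ be the values of $\lambda_1,\lambda_2$ at these nodes. By (11) and (12), the minimum of $q_{\theta_s}$ for given nodal values is

$$\xi^T\mathbf A_1\xi+\eta^T\mathbf A_2\eta+2\xi^T\boldsymbol\Gamma_s\eta,\qquad\boldsymbol\Gamma_s=\operatorname{diag}\big(s_j\Gamma(z^{(j)})\big). \tag{13}$$

The half-line after the last node contributes $1$ to the last diagonal entries. The matrices $\mathbf A_i$ are tridiagonal and independent of $s$. Write $\mathbf A_i^*$ for their values when all $z^{(j)}=z^*$. These satisfy the assumptions of Section II-B uniformly in $N$.

Let $\alpha,\beta$ be the vectors in (5) for $\mathbf A_1^*$, and let $\eta^*=(\mathbf A_2^*)^{-1}\iota$. For cluster $j$, with nodes $k$ and $k+1$, choose a vector $f_j$ supported on these nodes and a matrix $\hat\Gamma_j$ of the form in (11) such that

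$$f_j\cdot\alpha=f_j\cdot\beta=a_j,\qquad\hat\Gamma_j\binom{\eta^*_k}{\eta^*_{k+1}}=\binom{(f_j)_k}{(f_j)_{k+1}}.$$

These two linear systems have determinants $\alpha_k\beta_{k+1}-\alpha_{k+1}\beta_k$ and $(\eta_k^*)^2-(\eta_{k+1}^*)^2$. By (6), both have modulus at least $C^{-N}$. With $f_0=a_0\iota$, it follows that

$$\sum_{j\ge0}|f_j|+\sum_{j\ge1}\|\hat\Gamma_j\|\le C_1^N\bar a$$

for a constant $C_1$. Moreover, (5) gives

$$f_i^T(\mathbf A_1^*)^{-1}f_j=(f_i\cdot\alpha)(f_j\cdot\beta)=a_ia_j,\qquad0\le i<j\le N. \tag{14}$$

Put $\varepsilon=2^{-\lceil C_2L\rceil}$ and $\mu=\varepsilon C_1^N\bar a$. For any fixed $C$, a large constant $C_2$ makes $C^N\mu$ and $\mu^3/\varepsilon^2$ as small as required below. By Lemma IV.3, there are rational parameters with

$$z^{(j)}=z^*+O(\mu),\qquad\Gamma(z^{(j)})=\varepsilon\hat\Gamma_j+O(\mu^2).$$

All divisors above have modulus at least $C^{-N}$, so $O(L)$ digits suffice and the computation takes polynomial time. The resulting reference does not depend on $a_0$. It satisfies $\mathbf A_i=\mathbf A_i^*+O(\mu)$ and $\boldsymbol\Gamma_s=O(\mu)$.

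*Step 2: Locked headings.* Insert (13) into (9), and maximize first over $\eta$ and then over $\xi$. This yields

$$F(\theta_s)=\iota^T\mathbf A_2^{-1}\iota+v_s^T\big(\mathbf A_1-\boldsymbol\Gamma_s\mathbf A_2^{-1}\boldsymbol\Gamma_s\big)^{-1}v_s,$$

where

$$v_s=\boldsymbol\Gamma_s\mathbf A_2^{-1}\iota-\gamma\iota=\varepsilon\Big(f_0+\sum_{j\ge1}s_jf_j\Big)+O(\mu^2)=O(\mu).$$

By (14), $F(\theta_s)=\kappa+\varepsilon^2P(s)+O(\mu^3)$, with

$$\kappa=\iota^T\mathbf A_2^{-1}\iota+\varepsilon^2\sum_{j=0}^N\big(f_j^T(\mathbf A_1^*)^{-1}f_j-a_j^2\big).$$

After rounding $\kappa$ to $O(L)$ digits,

$$|F(\theta_s)-\kappa-\varepsilon^2P(s)|\le\varepsilon^2/20\qquad\text{for all }s. \tag{15}$$

*Step 3: Other headings.* Let $\theta$ minimize $F$ on $\Theta_{s_1}$. By Lemma IV.4 with $K=0$, it is locked in the first cell with sign $s_1$.

Suppose it is locked in cells $1,\dots,j$, where $j<N$. Maximize the part of (9) belonging to $[0,j]$ subject to $\lambda(j)=\zeta$. The result has the form

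$$\text{const}+2\tilde e\cdot\zeta-\zeta^TK\zeta.$$

Here $\zeta^TK\zeta$ is the least contribution of $[0,j]$ to $q_\theta$. It is nonnegative, and the test function $\zeta\exp(t-j)$ shows that it is at most $|\zeta|^2$.

Both $K$ and $\tilde e$ are obtained by eliminating the earlier nodes from the analogue of (13) on $[0,j]$. If all parameters equal $z^*$ and $\gamma=0$, the two components decouple. In that case $K_{12}=\tilde e_1=0$ and $\tilde e_2=1/\alpha'_{2j}\ge C^{-N}$, where $\alpha'$ is the vector in (5) for the second component.

The actual data differ from this case by $O(\mu)$, and the eliminated block has a uniformly bounded inverse. Consequently,

$$\tilde e_2>0,\qquad|K_{12}|+|\tilde e_1/\tilde e_2|\le C^N\mu\le\tau^3.$$

As a function of the heading on $[j,\infty)$, the functional $F$ therefore equals $\text{const}+\tilde e_2^{\,2}F_K$. Here $F_K$ refers to the remaining cells, with $\gamma$ replaced by $\tilde e_1/\tilde e_2$. The remaining part of $\theta$ minimizes $F_K$, so Lemma IV.4 shows that it is locked in cell $j+1$. By induction,

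$$\min_{\Theta_{s_1}}F=\min_{s_2,\dots,s_N}F(\theta_s). \tag{16}$$

*Step 4: The OCP.* Take $d=c_0\varepsilon^2/N$, with $c_0$ so small that Lemma IV.2 applies and its error terms are at most $\varepsilon^2/20$. Choose a rational $\sigma\le d^2\varrho(d^2)^2$ within a constant factor of this bound. The claimed estimates for $\sigma$ hold, and the argument also applies to any smaller value. Lemma IV.2, (15) and (16) prove the first assertion.

For an optimal control, Lemma IV.2 further gives

$$F(\hat\theta)+R\le\min_\Theta F+\varepsilon^2/10. \tag{17}$$

Choose $s_1$ with $\hat\theta\in\Theta_{s_1}$. By (15)–(17), some $s$ with this first sign has $P(s)\le\min P+1/5$. Since $P$ is integer-valued, $s$ is a minimizer.

Part 2 of Lemma IV.4 and (17) give $\int_0^{2\tau}|\hat\theta-s_1\Lambda|\,dt\le C\varepsilon^2$. Since these functions are Lipschitz,

$$|\theta-s_1\Lambda|\le C\varepsilon\le\tau^2\quad\text{on }[0,2\tau]. \tag{18}$$

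It remains to show that the input is exactly saturated. Apply PMP with state $(e,\theta)$ and costate $(\pi,\psi)$. It holds in normal form because the endpoint is free. One has $\pi(t)=e(T)+\int_t^Te\,dt'$, and hence

$$|\pi/\sigma-\lambda_{\hat\theta}|\le\sqrt{(N+1)R}\le\tau^2.$$

On the first stop, the Hamiltonian to be minimized is

$$H=\tfrac12|e|^2+\tfrac12(u^1)^2-u^1\pi\cdot n+\psi u^2.$$

Thus $u^1=\pi\cdot n$, which is unsaturated, and $u^2=-\operatorname{sgn}\psi$ wherever $\psi\ne0$. By (18) and part 1 of Lemma IV.4,

$$s_1\dot\psi=s_1(\pi\cdot n)(\pi\cdot\nu)=\sigma^2\big(t+O(\tau^2)\big)\quad\text{on }[0,\tau],$$

with an absolute implied constant.

By (18), $s_1\theta(\tau)>s_1\theta(3\tau/4)$. Hence $s_1\psi(t_1)\le0$ for some $t_1\in[3\tau/4,\tau]$. Integrating backward from $t_1$ gives

$$s_1\psi(t)\le-\sigma^2\big(\tfrac5{32}\tau^2-O(\tau^3)\big)<0\qquad\text{for }t\le\tau/2,$$

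as $\tau$ was chosen small. Therefore $u^2=s_1$ almost everywhere on $[0,t_0]$. ∎

The complexity of the OCP follows.

**Theorem IV.5.** *Consider the OCP (7), (8) with stop-and-go references of either profile, the horizon being part of the input.*

1. *It is NP-hard to distinguish instances in which every optimal control has $u^2=1$ on $[0,t_0]$ from those in which every optimal control has $u^2=-1$ there. It is also NP-hard to decide whether $J^*$ is at most a given rational number. Both statements hold when all stops and moves last at least $t_0$.*
2. *Under ETH, neither problem can be solved in time $2^{o(T)}\,\mathrm{size}^{O(1)}$. For the polynomial profile, ETH also excludes computing $J^*$ to additive accuracy $\Delta$ in time $\Delta^{-o(1)}\,\mathrm{size}^{O(1)}$.*
3. *The value $J^*$ to additive accuracy $\Delta$, and a control with $J\le J^*+\Delta$, can be computed in time polynomial in the size and $1/\Delta$.*

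*Proof.* Given a PARTITION instance $b_2,\dots,b_N$, apply Theorem IV.1 with

$$a_0=1,\qquad a_1=-1,\qquad a_j=4b_j\quad(j\ge2).$$

Let $m=\min_s|\sum_{j\ge2}b_js_j|$. The minimum of $\sqrt P$ is $4m$ for $s_1=1$ and $|4m-2|$ for $s_1=-1$. If $m=0$, then $\min P=0$ and every minimizer has $s_1=1$. If $m\ge1$, then $\min P\ge4$ and every minimizer has $s_1=-1$. This proves part 1, with the cost threshold $\sigma^2(\kappa+\varepsilon^2)/2$.

If the integers have $O(N)$ bits, then $T=N$ and the size is polynomial in $N$. The accuracy $\Delta=\sigma^2\varepsilon^2/4$ separates the two cases, and it equals $2^{-O(N)}$ for the polynomial profile. This proves part 2.

Part 3 follows from a standard discretization, given in the appendix. ∎

## V. Example

Theorem IV.1 also yields a lower bound that needs no complexity assumption.

**Corollary V.1.** *For every $N$, there are a smooth stop-and-go reference with horizon $N$ and $2^N$ equally spaced initial states on a line with the following property. From the $m$-th state, $m=0,\dots,2^N-1$, every optimal control satisfies $u^2=(-1)^{m+1}$ almost everywhere on $[0,t_0]$.*

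*Proof.* Take $a_j=2^{j-1}$, $\bar a=2^N$ and $a_0=2^N-1-2m$. Then $P(s)=0$ if and only if $m=\sum_j2^{j-1}(1+s_j)/2$. The minimizer is thus unique, and $s_1=1$ exactly when $m$ is odd. ∎

Suppose a feedback selects the initial steering direction for this reference from the signs of finitely many polynomials in the state. If it is optimal, their degrees must sum to at least $2^{N-1}$. Indeed, each of the $2^N-1$ closed segments between consecutive states contains a zero of a polynomial that does not vanish on the whole line. Each such zero lies in at most two segments.

For comparison, the candidate law of [1] is defined at all these states, because it gives $u^1=\sigma\gamma\ne0$. It selects

$$u^2=\operatorname{sgn}\big(u^1(\dot y_d+e)\cdot\nu\big)=\operatorname{sgn}\gamma,$$

which changes sign once along the line. For $N\ge2$, it steers opposite to every optimal control at exactly half of the $2^N$ states.

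## VI. Conclusion

Flatness and the relation $Q=\bar QM^{-1}\bar Q$ make the singular arcs of the tracking problem explicit. Unless P = NP, they do not make the whole problem solvable in polynomial time, already for the steerable axle near a straight admissible reference with repeated stops.

The obstruction concerns exact optimality. The two steering directions in the construction differ in cost by an exponentially small amount, so the result does not exclude good performance of laws of the form (2). It remains open whether every system of the class (1) is hard, and whether hardness persists for the axle when the reference speed and the initial error are bounded away from zero.

## Appendix

### Proof of Lemma IV.2

Write $\mathcal N(E)=|E(T)|^2+\int_0^T(|E|^2+|\dot E|^2)\,dt$, so that $2J/\sigma^2=\mathcal N(e/\sigma)$.

*Upper bound.* Let $\theta$ minimize $F$, and put $\lambda=\lambda_\theta$ and $E_0=-\dot\lambda$. By (10),

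$$E_0(0)=\bar e,\qquad\dot E_0=-\Pi\lambda,\qquad\mathcal N(E_0)=q_\theta(\lambda)=F(\theta).$$

Since $\lambda$ and $\ddot\lambda$ are uniformly bounded, so are $E_0$ and $\dot E_0$. On moves, $\ddot E_0=E_0$.

On the stops, set $E=E_0$. The error $\sigma E$ is generated there by the heading $\theta$ and the admissible speed $u^1=\sigma\,n\cdot\lambda$.

On a move $(t_-,t_+)$, set $E=E_0\circ\chi$, where $\chi$ is a smooth map of $[t_-,t_+]$ into itself. Choose it equal to $t_\pm$ within distance $d$ of $t_\pm$ and equal to the identity at distance at least $2d$ from both endpoints, with $|\dot\chi|\le C$ and $|\ddot\chi|\le C/d$.

Let $p=y_d-\sigma E$. Within distance $d$ of the endpoints, $\dot p=(\dot r,0)$ and the heading is taken to be zero. On the rest of the move,

$$\dot p_1\ge\varrho(d^2)-C\sigma\ge\varrho(d^2)/2.$$

There the heading $\arctan(\dot p_2/\dot p_1)$ starts and ends at zero, and its rate has modulus

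$$\frac{|\dot p_1\ddot p_2-\dot p_2\ddot p_1|}{|\dot p|^2}\le\frac{C\sigma}{d\,\varrho(d^2)^2}\le Cd\le1.$$

The speed is at most $1/4+C\sigma\le1$. The motion is therefore admissible. Since $E$ differs from $E_0$ on a set of measure $O(Nd)$, one has $\mathcal N(E)\le F(\theta)+CNd$.

*Lower bound.* For an optimal motion put $E=e/\sigma$. The upper bound gives $\mathcal N(E)\le5$. The dynamics imply

$$\sigma\,\nu(\theta)\cdot\dot E=-\dot r\sin\theta, \tag{19}$$

and hence $\int\dot r^2\sin^2\theta\,dt\le5\sigma^2$.

Suppose $|\sin\theta(t)|>3d$ at a point in the closure of a move. Consider the points at distance between $d$ and $2d$ from $t$, in the direction of the farther endpoint. On this interval $|\sin\theta|\ge d$ and $\dot r\ge\varrho(d^2)$. It follows that $d^3\varrho(d^2)^2\le5d^4\varrho(d^2)^4$, which is false for small $d$.

Thus $|\sin\theta|\le3d$ on all moves. Since $\theta(0)=0$ and each stop is shorter than one, induction over the moves gives $|\theta|\le4d$ on them. Consequently,

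$$\hat\theta=\operatorname{sgn}(\theta)\max(|\theta|-4d,0),$$

extended by zero, belongs to $\Theta$.

Let $\lambda$, $\Pi$ and $\hat\nu$ correspond to $\hat\theta$. Expanding the squares and integrating $\frac{d}{dt}(E\cdot\lambda)$ yields

$$R+\int_0^T|\dot E+\Pi\lambda|^2dt=\mathcal N(E)-F(\hat\theta)-2\int_S(\hat\nu\cdot\dot E)(\hat\nu\cdot\lambda)\,dt.$$

By (19), $|\hat\nu\cdot\dot E|\le4d|\dot E|$ on $S$. The last integral is therefore $O(d)$ by the Cauchy–Schwarz inequality. ∎

### Proof of Lemma IV.3

Constants in this proof may depend on $h$ but, until $\tau$ is fixed, not on $\tau$.

Express $\lambda$ and $\dot\lambda$ in the frame $(n,\nu)$. The equation $\ddot\lambda=\Pi\lambda$ then has constant coefficients on each move and on each half of a stop. Its transition matrix over a locked cluster is a product of 14 factors $\exp(lX)$, with fixed integer matrices $X$ and lengths $l$ polynomial in $(\tau,z)$.

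The minimum (11) equals $\lambda\cdot\dot\lambda\,|_0^h$ for the solution with the prescribed end values. Hence $A_1$, $A_2$ and $\Gamma$ are rational functions of the transition matrix. Their denominator is the determinant of the block mapping $\dot\lambda(0)$ to $\lambda(h)$, which equals $\sinh^2h$ at $\tau=0$. They are thus analytic in $(\tau,z)$ near $\tau=0$, where they reduce to (12) with $l=h$. This proves the assertions on the signs and row sums.

Take $s=1$ and put $w=\sin\theta\cos\theta$. The two components in $q_\theta$ are coupled only through $2\int w\lambda_1\lambda_2\,dt$, a form of norm $O(\tau^2)$. Let $\lambda^0$ be the minimizer without this term. By coercivity, for bounded end values,

$$\xi^T\Gamma\eta=\int_0^hw\lambda_1^0\lambda_2^0\,dt+O(\tau^4).$$

Moreover, $\lambda^0$ is within $O(\tau)$ of the solution of $\ddot\lambda=\lambda$ with the same end values.

Choose $\xi=\eta$ as the end values of $\sinh(t-h/2)$, and then as those of $\cosh(t-h/2)$. The integral of $w$ over a stop of half-length $\ell$ is $\pm\sin^2\ell$. Hence

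$$2\sinh^2(h/2)\,(\Gamma_0-\Gamma_1)=\tau^2\Psi_1(z)+O(\tau^3),$$

$$2\cosh^2(h/2)\,(\Gamma_0+\Gamma_1)=\tau^2\big(\Psi_1(z)+\Psi_2(z)\big)+O(\tau^3),$$

where

$$\Psi_1=2\sinh^2(h/2)-2z_1^2\sinh^2(h/4),\qquad\Psi_2=2-2z_1^2+z_2^2.$$

In particular, $\tau^{-2}\Gamma$ extends analytically to $\tau=0$. The map $(\Psi_1,\Psi_2)$ vanishes at

$$z_1=2\cosh(h/4),\qquad z_2=\sqrt{2z_1^2-2}.$$

This point lies in $Z$, and the Jacobian there is triangular with nonzero diagonal. For small $\tau>0$, the implicit function theorem gives a zero $z^*\in Z$ of $(\Gamma_0,\Gamma_1)$ with invertible Jacobian.

Now fix such a rational $\tau$. The exponential series evaluates the matrices in (11) to $m$ digits in polynomial time. Let $Y$ be a fixed rational approximation of the inverse Jacobian at $z^*$. For all sufficiently small $\hat\Gamma$, the map

$$z\mapsto z-Y\big(\Gamma_0(z)-\hat\Gamma_0,\ \Gamma_1(z)-\hat\Gamma_1\big)^T$$

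is a contraction with factor $1/2$ on a fixed ball about $z^*$. Its fixed point solves $\Gamma(z)=\hat\Gamma$ and equals $z^*+O(\|\hat\Gamma\|)$. Starting from a fixed rational point, $O(m)$ iterations with $O(m)$ digits give $m$ correct digits. The choice $\hat\Gamma=0$ computes $z^*$. ∎

### Proof of Lemma IV.4

All constants in this proof are absolute. Put $w=\sin\theta\cos\theta$. Then $F_K(\theta)=\langle\bar e\delta,(D+V_\theta)^{-1}\bar e\delta\rangle$, where $D=\operatorname{diag}(D_1,D_2)$ with

$$D_1=I+K_{11}\,\delta\otimes\delta,\qquad D_2=I+K_{22}\,\delta\otimes\delta-[1_S],$$

and

$$V_\theta=\begin{pmatrix}-[\sin^2\theta]&[w]+K_{12}\,\delta\otimes\delta\\ [w]+K_{12}\,\delta\otimes\delta&[\sin^2\theta]\end{pmatrix}.$$

Since $|\theta|\le3\tau$, estimate (4) gives $[1_S]=O(\tau)$, $[w]=O(\tau^2)$ and $[\sin^2\theta]=O(\tau^3)$. In particular, $V_\theta=O(\tau^2)$.

*Part 1.* Let $\phi=D_2^{-1}\delta$, which does not depend on $\theta$. Then

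$$\phi=\delta/(1+K_{22})+O(\tau),\qquad D^{-1}\bar e\delta=(O(\tau^3),\phi).$$

The maximizer is therefore $(0,\phi)+O(\tau^2)$ in $H^1$, and hence uniformly.

*Part 2.* Let $\lambda,\tilde\lambda$ be the maximizers for $\theta,\tilde\theta$, and let $\mathcal I$ be the stop. By the resolvent identity, $F_K(\theta)-F_K(\tilde\theta)=\langle\lambda,(V_{\tilde\theta}-V_\theta)\tilde\lambda\rangle$. This equals

$$\int_{\mathcal I}\Big((\sin^2\Lambda-\sin^2\theta)(\lambda_2\tilde\lambda_2-\lambda_1\tilde\lambda_1)+(\tilde w-w)(\lambda_1\tilde\lambda_2+\lambda_2\tilde\lambda_1)\Big)dt.$$

Using $|\theta|\le\Lambda$ and part 1, one obtains

$$F_K(\theta)-F_K(\tilde\theta)\ge c\int_{\mathcal I}(\Lambda^2-\theta^2)\,dt-C\tau^2\int_{\mathcal I}(\Lambda-s\theta)\,dt. \tag{20}$$

Let $\ell\ge\tau$ be the half-length of $\mathcal I$. On each half of $\mathcal I$, the functions $\Lambda-s\theta$ and $\Lambda+s\theta$ are nonnegative and monotone in the same direction. The second is 2-Lipschitz and at least $\ell$ at the midpoint, so its mean over each half is at least $\ell/4$. Chebyshev's integral inequality gives

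$$\int_{\mathcal I}(\Lambda^2-\theta^2)\,dt\ge\frac\ell4\int_{\mathcal I}(\Lambda-s\theta)\,dt.$$

Since $\Lambda-s\theta=|\theta-\tilde\theta|$ on $\mathcal I$, part 2 follows from (20) for small $\tau$.

*Part 3.* The Neumann series up to second order gives

$$F_K(\theta)=\langle\delta,\phi\rangle-\int\phi^2\sin^2\theta\,dt+\big\langle[w]\phi,D_1^{-1}[w]\phi\big\rangle+O(\tau^5). \tag{21}$$

Define $\Sigma(t)=\int_0^tw\,dt'$ and $U(\theta)=\int_0^\infty\delta^2\Sigma^2dt$. The formula for the kernel $G$ shows that

$$\|[w]\delta\|^2=\iint w(t)\delta(t)\,G(t,t')\,w(t')\delta(t')\,dt\,dt'=U(\theta)+2\Big(\int_0^\infty\delta^2\Sigma\,dt\Big)^2.$$

By the Cauchy–Schwarz inequality, this lies between $U(\theta)$ and $2U(\theta)$. Since $I\preceq D_1\preceq2I$ and $0\le K_{22}\le1$, the third term of (21) lies between $U(\theta)/8$ and $2U(\theta)$, up to $O(\tau^5)$.

Let $\theta$ minimize $F_K$ on $\Theta_s$. By part 2, it equals $\pm\Lambda$ on each stop of the first cell, with sign $s$ on the first stop. On $[h,1]$, therefore,

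$$\Sigma=\tau^2\big(\pm1\pm4\pm6\pm4\pm1+O(h)\big).$$

The signed sum is even, and it vanishes only for the two alternating sign patterns. If $\theta$ is not locked in the first cell, it follows that $U(\theta)\ge c\tau^4$.

Compare this with the heading $\vartheta\in\Theta_s$ that is locked with sign $s$ in every cell. Each complete cluster changes its function $\Sigma$ by $O(h\tau^2)$. Thus $|\Sigma(t)|\le Ch(1+t)\tau^2$ outside the clusters and $|\Sigma(t)|\le C(1+t)\tau^2$ inside them. A cluster occupies the fraction $h$ of its cell, so $U(\vartheta)\le Ch\tau^4$.

Finally, $\sin^2\theta\le\sin^2\vartheta$ everywhere. If $\theta$ were not locked, (21) would give

$$F_K(\theta)-F_K(\vartheta)\ge(c-Ch-C\tau)\tau^4>0$$

for small $h$, contradicting minimality. ∎

### Proof of Theorem IV.5, Part 3

The method is dynamic programming on a grid, compare [18]. Let $\omega$ be the reciprocal of a positive integer. Replace an optimal control by its averages over intervals of length $\omega$, rounded toward zero to multiples of $\omega$.

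The primitives of both inputs change by $O(T\omega)$. Hence $\theta$ changes by $O(T\omega)$ and, by integration by parts, $p$ changes by $O(T^2\omega)$. In

$$|\dot e|^2=|\dot y_d|^2-2u^1\dot y_d\cdot n+(u^1)^2,$$

the integral of the last term does not increase, by Jensen's inequality. That of the middle term changes by $O(T^2\omega)$, again by integration by parts. Since $|e|=O(T)$, the cost increases by at most $O(T^4\omega)$.

For any control on this grid, round the state to $\omega^2\mathbb Z^3$ after each step. This changes $\theta$ by $O(T\omega)$, $p$ by $O(T^2\omega)$ and the cost by $O(T^4\omega)$. The rounded problem is a shortest-path problem in an acyclic graph of size polynomial in $T/\omega$, with edge costs obtained by quadrature. Choosing $\omega$ of order $\Delta/T^4$ completes the proof. ∎
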